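# A covering proof for the slice problem exploitation method

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof that the slice problem exploitation method (SPEM) of Adelgren and Bennett terminates and returns exactly the Pareto set of a feasible biobjective mixed integer linear program with rational data and objectives bounded above. The printed recursion can repeat a successful test forever, so we state the method as a loop that keeps its subproblems and never repeats such a test. The proof uses no scalarization theorem, no top-down order of exploration and no tie-breaking rule. We also obtain the authors' bound on the number of subproblems when exploration is top-down and Chebyshev ties are broken in favor of Pareto points. With arbitrary ties that bound is false.

**KEYWORDS**

Biobjective, Mixed integer, Pareto, Objective-space, Slice problem

## 1. Introduction

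This paper concerns the biobjective mixed integer linear program (BOMILP)

$$\max_x\ f(x):=(f_1(x),f_2(x))\quad\text{s.t.}\quad x\in X_I:=\{x\in X: x^{\mathbb Z}\text{ is integral}\},\tag{1}$$

where $X$ is a polyhedron, $f$ is linear and $x^{\mathbb Z}$ is a fixed subvector of $x$. We assume that $X_I\neq\emptyset$, that both objectives are bounded above on $X_I$, and that the data are rational. The set $X_I$ may be unbounded.

Objective space algorithms solve (1) through a sequence of single objective mixed integer linear programs (MILPs). They include the triangle splitting method [4], the $\epsilon$,Tabu-constraint method [10], the framework of Amorosi and De Santis [3], and the boxed line method [8], one variant of which needs a number of MILPs linear in the number of Pareto segments. SPEM appears in a manuscript of Adelgren and Bennett [1]. Its title announces a dichotomic search, but all of its propositions concern SPEM. The main result is that SPEM is correct and finite [1, Propositions 3 and 4], and it is followed by a bound on the number of MILPs [1, Proposition 5]. We know of no other proof for this method.

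The correctness proof in [1] treats two inclusions separately. One of them rests on two scalarization theorems and an argument about the order in which boxes are visited. We need only one statement: *every feasible point is weakly dominated by a stored point*. To verify it, we look at the one segment or gap that lies at the height of the given point. Both inclusions follow, and we never have to ask whether a MILP returned a Pareto point. That question arises only when MILPs are counted.

The closest earlier argument is the covering of the search region of a finite set by quadrants; see Klamroth et al. [6]. Reading the frontier one height at a time is the value function viewpoint, which Fallah et al. [5] use for a different algorithm on bounded feasible sets. Deducing finiteness from the discovery of new slices is the idea of [1], and we supply the missing proof that only finitely many are available. Charging each MILP either to a discovery or to a part of the output is done in [1] and [6, Section 2.5].

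The claims of [1] cannot all be proved literally. Section 4 shows that the recursion needs a repair, that irrational data cannot be allowed without restriction, and that the count needs a tie-breaking rule.

## 2. Definitions and Notation

Let $Y:=f(X_I)$ and $z^*_k:=\max\{y_k:y\in Y\}$ for $k=1,2$. The relations $\le$ and $<$ between vectors are meant in every coordinate. A point $y'$ *dominates* $y$ if $y\le y'$ and $y\ne y'$. The *Pareto set* $Y_N$ consists of the points of $Y$ dominated by no point of $Y$. We call $y_2$ the *height* of $y$.

By Meyer's theorem [7], the convex hull of the feasible set of a rational MILP is a rational polyhedron. Hence the MILPs below, which are feasible and have finite optimal value, have optimal solutions.

Fixing the integer variables at their values in $x\in X_I$ gives a biobjective linear program, the *slice* of $x$. Its Pareto set $\mathcal P(x)\subseteq Y$ is a point or a compact polygonal curve with negative slopes, and it contains a point $\ge f(x)$.

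The *store* $\mathscr D$ holds the nondominated part of the union of the sets inserted so far [1, 2]. It consists of finitely many *pieces*: isolated points, and segments of negative slope that may lack endpoints. A point $y$ is *covered* if $y\le d$ for some stored point $d$. An insertion deletes the stored points that the input dominates and adds the uncovered part of the input. It does not otherwise merge or subdivide segments. Covered points stay covered, and since no stored point dominates another,

$$\text{no covered point dominates a stored point.}\tag{2}$$

List the distinct endpoints of the pieces from northwest to southeast as $v^0,\dots,v^m$. The inserted sets are closed, so these points belong to $Y$ and are covered, whether or not they are stored. A consecutive pair $(a,b)=(v^{i-1},v^i)$ is a *link*. It is a *segment* if a stored segment joins $a$ to $b$, and a *gap* otherwise. The *corner* of a gap is $c:=(a_1,b_2)$.

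By (2), the points stored before a gap are strictly higher than $b$, and those stored after it are strictly to the right of $a$. In particular, $c<z^*$.

## 3. The Slice Problem Exploitation Method

SPEM tests links with two MILPs. The *outcome* of a test is $f(x)$, where $x$ is the optimal solution returned.

**Gaps.** For a gap with corner $c$, put $\beta:=(z_2^*-c_2)/(z_1^*-c_1+z_2^*-c_2)\in(0,1)$ and solve the weighted Chebyshev MILP

$$\min\{t:\ t\ge\beta(z_1^*-f_1(x)),\ t\ge(1-\beta)(z_2^*-f_2(x)),\ x\in X_I\}.\tag{3}$$

Both lower bounds on $t$ equal $t_0:=\beta(z_1^*-c_1)$ at $c$. So a point $y$ has value at most $t_0$ exactly when $y\ge c$, and less than $t_0$ exactly when $y>c$. Since $a\ge c$, the optimal value is at most $t_0$. The test *passes* if the optimal value is $t_0$, that is, if no $y\in Y$ satisfies $y>c$. Otherwise it *fails*. A gap *has passed* if a test with the same corner has passed.

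**Segments.** For a segment $(a,b)$ of slope $s$, put $w:=(1,-1/s)>0$. Let $e$ be the corner of the first passed gap after the segment, or $e:=v^m$ if there is none. Solve the weighted sum MILP

$$\max\{w^\intercal f(x):\ f_1(x)\le e_1,\ b_2\le f_2(x)\le a_2,\ x\in X_I\}.\tag{4}$$

The optimal value is at least $w^\intercal a$. The test *passes* if equality holds and *fails* otherwise. A segment *has passed* if a test with the same endpoints has passed.

**Algorithm 1** SPEM.

1. For $k=1,2$, find $x^k$ maximizing $f_k$ over $X_I$ and insert $\mathcal P(x^k)$ into the initially empty store.
2. While some link has not passed:
   - Choose such a link. If it is a segment immediately followed by a gap that has not passed, take that gap instead.
   - Test the link and insert $\mathcal P(x)$ for the solution $x$ returned.
3. Return $\mathscr D$.

After step 1 we always have $v^0_2=z_2^*$ and $v^m_1=z_1^*$. Thus, for either definition of $e$,

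$$e\text{ is covered},\qquad e_2\le b_2,\qquad\text{and no }y\in Y\text{ satisfies }y>e.\tag{5}$$

In both tests the outcome $y$ satisfies $y\ge(a_1,b_2)$. For (4), this follows from $w^\intercal y\ge w^\intercal a$ and $b_2\le y_2\le a_2$.

The initialization and the insertions are those of [1]. The tests are lines 22–26 and 11–14 of [1, Algorithm 2]. The box in (4) is the one cut out for a segment on lines 6 and 27, without its redundant left side. We have replaced only the recursive bookkeeping. In its place is the rule on which the proofs in [1] rely: each segment and gap is tested until it passes or disappears, and is not tested after passing.

We call a run *top-down* if a segment is tested only when all links before it have passed. The order used in [1], which always chooses the first link that has not passed, is top-down.

## 4. Illustrative Examples

**Example 1 (the printed recursion).** Let $f(x)=(x,1-x)$ with $x\in\{0,1\}$. The only gap passes, and line 29 of [1, Algorithm 2] explores the box $\{(0,1)\}$. Line 3 selects the next piece without regard to the box. The same gap is therefore tested again, and line 29 calls the same box, forever. Algorithm 1 stops after one test.

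**Example 2 (irrational data).** Maximize $(t,-t)$ subject to $t=u-\sqrt2\,v$, $0\le t\le1$ and $u,v\in\mathbb Z$. The problem is feasible with bounded objectives, as [1] requires. But $Y_N$ is countably infinite, so it is not a finite union of points and segments.

**Example 3 (ties).** Let $Y$ consist of $(0,7)$, $(7,0)$ and $(1,1),\dots,(1,6)$, selected by binary variables that sum to one. For a gap with corner $(0,j)$, where $j\in\{0,\dots,5\}$, the objective of (3) is a positive multiple of

$$\max\left\{\frac{7-y_1}{7},\ \frac{7-y_2}{7-j}\right\}.$$

This equals $6/7$ at every $(1,i)$ with $i>j$, and is at least $1$ elsewhere on $Y$. In Algorithm 1 and in the printed recursion alike, the solver may thus return $(1,1),\dots,(1,6)$ in turn. Five of these points are dominated, contrary to [1, Proposition 2]. Eight MILPs are solved before any test passes, whereas [1, Proposition 5] allows seven in total. That Chebyshev optima can be dominated is well known [9, 11].

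## 5. Theoretical Results

We prove correctness, then finiteness, then the count. Propositions 1–3 hold for any choice of links in step 2 and any choice of optimal solutions.

**Proposition 1.** *(i) If a link $(a,b)$ has passed, then every $y\in Y$ with $b_2<y_2\le a_2$ is covered. (ii) The outcome of a failed test is not covered before the insertion that follows it.*

*Proof.* (i) For a gap, $y_2>c_2$ forces $y_1\le c_1=a_1$, so $y\le a$. For a segment, let $e$ be the point used when it passed. By (5), $y_2>b_2$ forces $y_1\le e_1$. Hence $y$ satisfies the constraints of (4), and $w^\intercal y\le w^\intercal a$. So $y$ lies on $[a,b]$ or directly to the left of a point of it.

(ii) Let $y$ be the outcome. For a gap we have $y>c$, while each stored $d$ has $d_1\le c_1$ or $d_2\le c_2$. For a segment, $y$ lies strictly to the right of the point $p\in[a,b]$ of the same height. If $p=b$, then $e_1>b_1$, so $b\neq v^m$ and, by step 2, the next link is a segment. In every case a stored segment runs southeast from $p$, and $y$ dominates its points near $p$. By (2), $y$ is not covered. □

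**Proposition 2 (correctness).** *When Algorithm 1 stops, the set of stored points is $Y_N$.*

*Proof.* Let $y\in Y$. If $y_2\le v^m_2$, then $y\le v^m$. Otherwise $v^m_2<y_2\le v^0_2$, so some link $(a,b)$ has $b_2<y_2\le a_2$, and Proposition 1(i) applies. Thus all of $Y$ is covered.

By (2), no point of $Y$ dominates a stored point, so every stored point is in $Y_N$. Conversely, each $y\in Y_N$ satisfies $y\le d$ for some stored $d\in Y$, and so equals $d$. □

**Proposition 3 (finiteness).** *Under the assumptions on (1), Algorithm 1 stops after finitely many tests.*

*Proof.* It suffices to show that only finitely many distinct sets are inserted. Inserting a set again has no effect, so $\mathscr D$ then changes only finitely often. By Proposition 1(ii), no test fails after the last change, and each of the finitely many remaining links is tested at most once more.

Put $\nu:=(f_1(x^2),f_2(x^1))$. Applying (2) to $f(x^1)$ and $f(x^2)$ shows that all stored points are $\ge\nu$. Hence so are all endpoints and all outcomes. The set

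$$Q:=\{(u,y):\ y\le f(x)\text{ for some }x\in X\text{ with }x^{\mathbb Z}=u\}$$

is a projection of a rational polyhedron, so it has a description $Gy\le h-Hu$ with $G,H,h$ integral. We have $G\ge0$, because $Q$ is nonempty and closed under decreasing $y$.

For $x\in X_I$, the set $\mathcal P(x)$ is the nondominated part of the section of $Q$ at $u=x^{\mathbb Z}$. All points of this section are $\le z^*$, so the section equals

$$\{y\le z^*:Gy\le q\},\qquad q:=\min\{h-Hx^{\mathbb Z},\lceil Gz^*\rceil\},$$

with the minimum and the rounding taken coordinatewise. If $f(x)\ge\nu$, then the section contains $\nu$, so $G\nu\le q\le\lceil Gz^*\rceil$. Only finitely many integer vectors $q$ lie in this range. □

This completes the proof of the main result. Two extensions need no further argument.

- Real data are allowed if $x^{\mathbb Z}$ takes finitely many values on $X_I$. Optima then exist, and the first paragraph of the last proof suffices.
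- The slice routine of [1] may skip vertices. Propositions 1–3 remain valid if $\mathcal P(x)$ is replaced by a polygonal curve through some of its vertices, taken in order, that contains a point $\ge f(x)$. Such curves lie in $Y$ by convexity of the slice, and each $\mathcal P(x)$ has finitely many of them.

For the count, the sets $\mathcal P(x)$ are computed exactly. Let $n$ be the number of distinct sets $\mathcal P(x)$ that meet $Y_N$. Let $s_1$ and $g$ be the numbers of segments and gaps of $Y_N$, counted in the final store as in the proof of [1, Proposition 5].

**Proposition 4.** *If the run is top-down and every failed gap test has its outcome in $Y_N$, then Algorithm 1 solves at most $n+s_1+g+2$ MILPs.*

*Proof.* Step 1 solves two MILPs. By Proposition 1(i) and the top-down order, whenever a segment $(a,b)$ is tested, all points of $Y$ higher than $a$ are covered.

*At most $n$ tests fail.* Let $y$ be the outcome of a failed segment test, and suppose that $y'\in Y$ dominates it. Both points are uncovered, so $y'_2\le a_2$. Since $e$ is covered and $y_1\le e_1$, we have $y'_2\ge y_2>e_2$, and (5) gives $y'_1\le e_1$. Then $y'$ is feasible for (4) and better than $y$, a contradiction. Thus every failed test, of either kind, has an uncovered outcome in $Y_N$. The set $\mathcal P(x)$ it inserts contains that outcome, so it meets $Y_N$ and has not been inserted before.

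*At most $s_1$ segment tests pass.* When $(a,b)$ passes, all points of $Y$ higher than $b$ are covered. By (2), the relative interior of the segment lies in $Y_N$. The segment therefore remains a link to the end, and it is not tested again.

*At most $g$ gap tests pass.* No corner passes twice, so it suffices to show that a passed corner is the corner of a final gap. After a gap $(a,b)$ passes, every stored $y$ has $y_1\le a_1$ or $y_2\le b_2$. By (2), it lies in one of the disjoint closed sets

$$U:=\{y:y_1\le a_1,\ y_2\ge a_2\},\qquad V:=\{y:y_1\ge b_1,\ y_2\le b_2\}.$$

The points that preceded the gap when it passed are higher than $b$, so only points of $U$ can cover them. Hence the supremum of $y_1$ over the stored points of $U$ remains $a_1$. Symmetrically, the supremum of $y_2$ over the stored points of $V$ remains $b_2$. No piece meets both $U$ and $V$, so the last piece in $U$ and the first piece in $V$ bound a gap with corner $(a_1,b_2)$. □

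The hypothesis on gap tests is the property asserted in [1, Proposition 2], and Example 3 shows that it cannot be dropped. It holds if ties in (3) are broken by maximizing $f_1+f_2$, since a point dominating the outcome would be optimal too and would have a larger sum.

This tie-breaking can be done in one solve with the augmented objective $t-\rho(f_1+f_2)$ of Steuer and Choo [11]. Indeed, the feasible set has a polyhedral convex hull on which $t$ and $-(f_1+f_2)$ are bounded below, so every sufficiently small $\rho>0$ gives a lexicographic optimum. How small $\rho$ must be depends on the instance and the gap. Breaking ties instead with a second MILP after each failed gap test gives the bound $2n+s_1+g+2$.

## 6. Conclusion

With its recursion repaired, SPEM is correct and finite on every feasible rational BOMILP whose objectives are bounded above. A passed test covers the feasible points in one horizontal band, and these bands together with the last endpoint account for all of $Y$. A failed test exposes one of finitely many slice Pareto sets for the first time. The top-down order and the Pareto optimality of the outcomes are needed only for our count of MILPs.

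## References

[1] N. Adelgren and D. Bennett. GeDi: Solving multiobjective linear programs via the generalized dichotomic search. Manuscript.

[2] N. Adelgren, P. Belotti, and A. Gupte. Efficient storage of Pareto points in biobjective mixed integer programming. arXiv:1411.6538.

[3] L. Amorosi and M. De Santis. An algorithmic framework in the criterion space for bi-objective mixed integer linear problems. *Optimization Online*, 2024.

[4] N. Boland, H. Charkhgard, and M. Savelsbergh. A criterion space search algorithm for biobjective mixed integer programming: The triangle splitting method. *INFORMS Journal on Computing*, 27(4):597–618, 2015.

[5] S. Fallah, T. K. Ralphs, and N. L. Boland. On the relationship between the value function and the efficient frontier of a mixed integer linear optimization problem. arXiv:2303.00785.

[6] K. Klamroth, R. Lacour, and D. Vanderpooten. On the representation of the search region in multi-objective optimization. *European Journal of Operational Research*, 245(3):767–778, 2015.

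[7] R. R. Meyer. On the existence of optimal solutions to integer and mixed-integer programming problems. *Mathematical Programming*, 7:223–235, 1974.

[8] T. Perini, N. Boland, D. Pecin, and M. Savelsbergh. A criterion space method for biobjective mixed integer programming: The boxed line method. *INFORMS Journal on Computing*, 32(1):16–39, 2020.

[9] T. K. Ralphs, M. J. Saltzman, and M. M. Wiecek. An improved algorithm for solving biobjective integer programs. *Annals of Operations Research*, 147(1):43–70, 2006.

[10] B. Soylu and G. B. Yıldız. An exact algorithm for biobjective mixed integer linear programming problems. *Computers & Operations Research*, 72:204–213, 2016.

[11] R. E. Steuer and E.-U. Choo. An interactive weighted Tchebycheff procedure for multiple objective programming. *Mathematical Programming*, 26(3):326–344, 1983.
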